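# MuonGS Beyond the Square Root: Sharp Laws for Weight-Norm Growth and Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonGS (Glentis, Li and Hong, 2026) slows weight-norm growth by deleting the radial part of every Muon update. Its main guarantee is a norm of $O(\sqrt T)$ after $T$ steps, and hence an accumulated effective learning rate $C_T=\Omega(\sqrt T)$. Stationarity was proved only without momentum or noise, and with exact orthogonalization. We sharpen both results. Consider a smooth scale-invariant loss, bounded gradient noise, and Newton–Schulz orthogonalization in its usual stabilized form. We prove that the fourth power of the weight norm is comparable to one plus the total squared noise. It follows that $C_T=\Omega(T^{3/4})$, which is attained, and that $C_T=\Theta(T)$ without noise. For every constant learning rate and momentum, the stationarity rate is $O(T^{-1/4})$ with noise and $o(T^{-1/2})$ without.

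For exact orthogonalization, we determine which rate of norm growth is best in the worst case. Growth $t^a$ gives the stationarity exponent $\min\{a,1-a\}$ without noise and $\min\{a/3,1-a\}$ with noise. The lower bounds hold for every momentum schedule. Square-root growth is therefore optimal for exact gradients, but under noise it yields $T^{-1/6}$, and the best growth is $t^{3/4}$.

## 1 Introduction

The size of a weight matrix determines how far an optimizer step can rotate it. Pretraining recipes built on Muon (Jordan et al., 2024) therefore regulate this size, usually by weight decay or by fixing the norm.

Glentis, Li and Hong (2026), henceforth GLH, proposed a weaker control. Let $W_t\in\mathbb R^{m\times n}$ and $p=\min\{m,n\}$, and let $\|\cdot\|$ be the Frobenius norm. Write $r_t=\|W_t\|$ and $w_t=W_t/r_t$, with $r_0>0$. Given a Muon direction $O_t$ and a learning rate $\eta>0$, their method MuonGS takes the step

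$$
\widetilde O_t=O_t-\langle w_t,O_t\rangle w_t,\qquad W_{t+1}=W_t-\eta\widetilde O_t. \tag{1}
$$

They assess it through the *accumulated effective learning rate* $C_T=\sum_{t<T}\eta/r_t$. Their Theorem 4.1 gives

$$
r_T=O(\sqrt T),\qquad C_T=\Omega(\sqrt T),\qquad C_{2T}-C_T=\Omega(\sqrt T). \tag{2}
$$

Their Proposition 4.2 adds $O(T^{-1/2})$ stationarity on scale-invariant losses, when $O_t$ is the exact polar factor of the exact current gradient. They note that accumulation is only a necessary condition for exploration, and they leave the best rate of norm growth open.

The bound (2) charges every step the largest possible increase in norm. *How fast does the norm really grow, and is that the right speed?* The answer turns out to depend on how the update is orthogonalized.

**Our contribution.** We give three sets of results.

- Under the hypotheses of GLH's theorem, we strengthen (2) by a bound that depends on how much the update directions turn. On smooth scale-invariant losses we show that the window accumulation $C_{2T}-C_T$ directly bounds the average gradient. This also removes a factor $p$ from GLH's stationarity constant.
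- For MuonGS with momentum, noise and stabilized Newton–Schulz iterations, we prove a two-sided fourth-root growth law on scale-invariant losses. The accumulation exponent rises from $1/2$ to $3/4$, and to $1$ without noise. The method approaches stationarity with no tuning of the learning rate, momentum or batch size.
- For exact orthogonalization, we find the worst-case stationarity exponent of every growth law $t^a$ with $0<a<1$, and of MuonGS itself. This settles the worst-case version of GLH's open question for power laws.

## 2 Related Works

**Weight Norm Control.** The radial projection comes from AdamP and SGDP (Heo et al., 2021). For plain SGD on scale-invariant losses, Arora et al. (2019) showed that norm growth tunes the step size, giving rates $T^{-1/2}$ without noise and $\widetilde O(T^{-1/4})$ with noise. That mechanism, which also motivates WNGrad (Wu et al., 2018), is the model for our Theorem 3. Li (2026) contrasts $t^{1/4}$ growth for SGD with $t^{1/2}$ growth for exact Muon. Hübler et al. (2026) prove a $T^{-1/4}$ rate for a Riemannian Muon with tuned parameters, and Graldi et al. (2026) optimize rotation schedules for SGD under geodesic convexity. These analyses do not cover the combination of momentum, a nonlinear update and a freely growing norm.

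**Convergence of Muon.** Stochastic guarantees usually follow the momentum-tracking argument of Cutkosky and Mehta (2020). They let the momentum or batch size depend on the horizon, also for finite Newton–Schulz iterations (Peng et al., 2026). We use that argument for the upper bounds in Theorem 5, together with the nuclear-norm kinetic energy of Chen et al. (2025). Wu et al. (2026) and Li and Tan (2026) exploit the stabilizer in Newton–Schulz to obtain fixed-step results under an upper bound on the learning rate. Theorem 3 needs no such bound. Tao et al. (2026) prove lower bounds for unconstrained Muon with constant parameters, using a gradient that rotates and cancels in the momentum. Our noisy example uses the same cancellation, on the sphere and for arbitrary momentum schedules.

## 3 Accumulation Via the Geometry of the Projection

This section records two properties of (1) that hold however the directions are generated. All proofs are in Appendix A.

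### 3.1 Norm growth and the turning of updates

The step (1) rotates $W_t$ toward $-O_t$, and the norm stops growing once the two are aligned. Continued growth thus requires directions that keep turning. Let $\Theta_T=\sum_{t=1}^{T-1}\angle(O_{t-1},O_t)$.

**Proposition 1 (Growth requires turning).** *For any directions with $0<\|O_t\|\le M$,*

$$
r_T\le\bar r_T:=\min\Bigl\{\sqrt{r_0^2+\eta^2M^2T},\ \ r_0+\eta M(4+\Theta_T)\Bigr\}.
$$

*Consequently $C_T\ge\eta T/\bar r_T$ and $C_{2T}-C_T\ge\eta T/\bar r_{2T}$.*

The first entry of the minimum is GLH's bound. The second has smaller order whenever $\Theta_T=o(\sqrt T)$. In particular, directions of constant norm with bounded total turning give vanilla Muon logarithmic accumulation, while they give MuonGS linear accumulation.

### 3.2 From accumulation to stationarity

From now on the loss is scale-invariant: $F(W)=f(W/\|W\|)$. Let $G=\operatorname{grad}f$ be the sphere gradient and $G_t=G(w_t)$, so that $\nabla F(W_t)=G_t/r_t$. We call $f$ *$L$-smooth* if $\|G(v)-G(w)\|\le L\|v-w\|$ on the sphere. Every $C^2$ loss is $L$-smooth for some $L$. Since $G$ vanishes at a minimizer, $\|G\|\le2L$ and $\Delta:=\max f-\min f\le2\pi L$.

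**Proposition 2 (Sufficient accumulation).** *If $f$ is $L$-smooth, then for any directions and any $\eta>0$,*

$$
\frac1T\sum_{t<T}\langle G_t,O_t\rangle\le\frac{(L+\Delta)\,r_T}{\eta T}\le\frac{L+\Delta}{C_{2T}-C_T}.
$$

When $O_t$ is the polar factor of $G_t$, the left side is the average nuclear norm $\|G_t\|_*$. It is then asymptotically at most $(L+\Delta)\sqrt{p/T}$. GLH's proof gives order $p^{3/2}/\sqrt T$ for the smallest Frobenius norm. Our argument resembles the perceptron bound of Novikoff (1962): a convex potential collects all the alignment terms, yet it cannot exceed a multiple of the norm.

## 4 Sharp Growth Laws for MuonGS

We now include momentum and noise. The algorithm observes $g_t=\widehat G_t/r_t$, where $\widehat G_t=G_t+\xi_t$ and

$$
\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\langle\xi_t,w_t\rangle=0,\qquad\|\xi_t\|\le\sigma. \tag{3}
$$

Here $\mathcal F_t$ is the history before step $t$, on which the law of $\xi_t$ may depend. Independent sampling from finitely many smooth scale-invariant losses satisfies (3). The momentum is $U_{t+1}=\beta U_t+g_t$, with $U_0=0$ and $0\le\beta<1$.

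### 4.1 Newton–Schulz orthogonalization

GLH's Algorithm 1 orthogonalizes by Muon's Newton–Schulz routine. In the implementation of Jordan et al. (2024), this routine computes

$$
O_t=P\!\left(\frac{V_t}{\|V_t\|+\varepsilon}\right), \tag{4}
$$

where $\varepsilon>0$ is a stabilizer and the odd polynomial $P$ acts on singular values. We assume that $P(s)/s>0$ on $[0,1]$. This holds for any number of iterations of the standard quintic $3.4445s-4.7750s^3+2.0315s^5$, whose only real root is a simple root at zero.

We allow both $V_t=U_{t+1}$ and the Nesterov form $V_t=\beta U_{t+1}+g_t$. Thus $V_t=\sum_{j\le t}b_jg_{t-j}$, where $b_j=\beta^j$ in the first case, and $b_0=1+\beta$, $b_j=\beta^{j+1}$ for $j\ge1$ in the second.

**Theorem 3 (Fourth-root growth and accumulation).** *Run MuonGS with (4), any $\eta>0$ and any $\beta\in[0,1)$.*

*(i) For every sequence with $\langle\widehat G_t,w_t\rangle=0$ and $\|\widehat G_t\|\le B$, and every $T\ge1$,*

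$$
r_T^4-r_0^4\asymp\sum_{t<T}\|\widehat G_t\|^2,\qquad C_T\gtrsim T^{3/4},\qquad C_{2T}-C_T\gtrsim T^{3/4}.
$$

*(ii) Let $f$ be $L$-smooth, assume (3), and put $N_T=\sum_{t<T}\|\xi_t\|^2$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, simultaneously for all $T$,*

$$
r_T\asymp(1+N_T)^{1/4},\qquad\sum_{t<T}\|G_t\|^2\lesssim(1+N_T)^{1/2}.
$$

*The implied constants depend on $\eta,\beta,\varepsilon,P,r_0$, together with $B$ in (i) and $L,\sigma,\zeta$ in (ii). They do not depend on $m$, $n$ or $T$.*

Part (i) needs neither smoothness nor unbiased gradients. It applies to any scale-invariant matrix in a network with bounded sphere gradients, however the other parameters are trained. Part (ii) says that the true gradient does not affect the order of growth, which is set by the noise alone.

**Corollary 4 (Noiseless and noisy regimes).** *In the setting of Theorem 3(ii), the following hold almost surely.*

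*(i) The gradients satisfy $\bigl(T^{-1}\sum_{t<T}\|G_t\|^2\bigr)^{1/2}=O(T^{-1/4})$.*

*(ii) Suppose $\xi_t=0$, or more generally $\|\xi_t\|\le\lambda\|G_t\|$ for a constant $\lambda$. Then the norm is bounded, $C_T$ and $C_{2T}-C_T$ are $\Theta(T)$, $G_t\to0$, and*

$$
\min_{T/2\le t<T}\|G_t\|=o(T^{-1/2}).
$$

*(iii) If $N_T/T\to\bar\sigma^2>0$, then*

$$
r_T^4\sim2\Bigl(\frac{\eta P'(0)\bar\sigma}{\varepsilon}\Bigr)^2\Bigl(\sum_{j\ge0}b_j^2\Bigr)T,\qquad C_T\sim\frac{4\eta T}{3r_T}.
$$

Part (iii) shows that the exponent $3/4$ cannot be raised.

These exponents arise because a growing norm shrinks the gradients until (4) is nearly linear. The constants therefore deteriorate as $\varepsilon\to0$. With the default $\varepsilon=10^{-7}$, this regime may begin far beyond practical horizons. We next study the idealization in which it never begins.

### 4.2 Exact orthogonalization and the best growth rate

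Let $O_t=\operatorname{polar}(U_{t+1})$, the matrix obtained by setting all nonzero singular values to one. To compare growth rates, let $\mathrm{GS}_a$, for $0<a<1$, denote the step (1) followed by a rescaling that enforces $r_t=r_0(1+t)^a$. Define

$$
e(a)=\begin{cases}\min\{a,\,1-a\},&\sigma=0,\\ \min\{a/3,\,1-a\},&\sigma>0.\end{cases}
$$

**Theorem 5 (Exact exponent of each growth law).** *Let $6\le m\le n$, $\eta\sqrt m\le r_0$, $L>0$ and $T\ge2$. Consider $\mathrm{GS}_a$, or MuonGS with $a:=1/2$, using exact orthogonalization.*

*(i) Take any fixed $\beta\in[0,1)$ if $\sigma=0$, and $\beta=1-T^{-2a/3}$ if $\sigma>0$. For every $L$-smooth loss and all noise satisfying (3),*

$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\lesssim T^{-e(a)}.
$$

*For MuonGS with $\sigma>0$, the right side has an additional factor $\sqrt{\log T}$.*

*(ii) Let $n\ge2T+8$, and replace $\beta$ by any deterministic schedule $\beta_t\in[0,1]$. There are an $L$-smooth loss, an initialization of norm $r_0$, and noise satisfying (3) such that, with probability at least $0.99$,*

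$$
\min_{t<T}\|G_t\|\gtrsim T^{-e(a)}.
$$

*If $\sigma>0$ and $a\le3/4$, then $n\ge8$ suffices.*

*The constants depend only on $a,m,\eta,r_0,L,\sigma$, and on the fixed $\beta$ in the noiseless case of (i).*

Without noise, $e(a)$ has its unique maximum at $a=1/2$. MuonGS is then optimal among these growth laws, and it keeps its rate for every fixed momentum. With noise, the unique maximum is at $a=3/4$, which corresponds to the step size of Cutkosky and Mehta (2020). No momentum schedule lets exact MuonGS beat $T^{-1/6}$ at a fixed learning rate. In particular, the stationarity bound of Theorem 3(ii) fails for exact orthogonalization. Table 1 collects the results.

**Table 1.** MuonGS at a constant learning rate on smooth scale-invariant losses. The last column is the best gradient norm in the second half of training. In the last two rows it is the worst case over losses and noise.

| Orthogonalization | Noise | Momentum | $r_T$ | $C_T$ and $C_{2T}-C_T$ | Stationarity |
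|---|---|---|---|---|---|
| Exact (GLH) | no | none | $O(\sqrt T)$ | $\Omega(\sqrt T)$ | $O(T^{-1/2})$ |
| Newton–Schulz | no | any | $\Theta(1)$ | $\Theta(T)$ | $o(T^{-1/2})$ |
| Newton–Schulz | yes | any | $O(T^{1/4})$ | $\Omega(T^{3/4})$ | $O(T^{-1/4})$ |
| Exact | no | any | $O(\sqrt T)$ | $\Omega(\sqrt T)$ | $\Theta(T^{-1/2})$ |
| Exact | yes | best | $O(\sqrt T)$ | $\Omega(\sqrt T)$ | $\widetilde\Theta(T^{-1/6})$ |

## 5 Conclusion

On scale-invariant losses, MuonGS with stabilized Newton–Schulz iterations accumulates faster than its square-root guarantee. Its norm tracks the fourth root of the total squared noise, and it approaches stationarity at every constant learning rate and momentum. With exact orthogonalization, the best growth exponent is $1/2$ without noise and $3/4$ with noise.

These results are theoretical. The lower bounds use losses that depend on the horizon, and either wide matrices or history-dependent noise. Whether a larger stabilizer or faster norm growth helps in pretraining remains to be tested.

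## A Proofs and Examples

Sums over $t$ run over $0\le t<T$ unless stated otherwise. Gradients and updates with negative indices are zero. Put $r_t^+=\|W_t-\eta\widetilde O_t\|$, which equals $r_{t+1}$ for MuonGS, and $\vartheta_t=\angle(w_t,w_{t+1})$. Since $\widetilde O_t\perp W_t$,

$$
r_t^+\cos\vartheta_t=r_t,\qquad r_t^+\sin\vartheta_t=\eta\|\widetilde O_t\|,\qquad W_t-\eta\widetilde O_t=\kappa_tW_t-\eta O_t, \tag{5}
$$

where $\kappa_t=1+\eta\langle w_t,O_t\rangle/r_t$. If $\eta\|O_t\|\le r_t$, then $\kappa_t\in[0,2]$ and $\vartheta_t\le\pi/4$. The norms $r_t$ are nondecreasing for all methods considered.

### A.1 Proof of Proposition 1

The first bound is GLH's, from $r_{t+1}^2=r_t^2+\eta^2\|\widetilde O_t\|^2$. For the second we may assume $r_T\ge\eta M$. Let $s$ be the first index with $r_s\ge\eta M$. Then $r_s\le r_0+2\eta M$.

For $t\ge s$ we have $\kappa_t\ge0$, so $W_{t+1}$ is a nonnegative combination of $W_t$ and $-O_t$. Hence

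$$
\angle(W_{t+1},-O_t)=\angle(W_t,-O_t)-\vartheta_t.
$$

This also holds when $O_t$ is parallel to $W_t$, since then $W_{t+1}=W_t$. Summing and using the triangle inequality for angles gives $\sum_{t=s}^{T-1}\vartheta_t\le\pi+\Theta_T$. By (5),

$$
r_{t+1}-r_t=\eta\|\widetilde O_t\|\tan(\vartheta_t/2)\le\tfrac2\pi\eta M\vartheta_t.
$$

Thus $r_T\le r_s+\eta M(2+\Theta_T)$. The accumulation bounds follow because $r_t$ is nondecreasing. ∎

### A.2 Proof of Proposition 2

Set $q_t=\max f+L-f(w_t)\in[L,L+\Delta]$. We claim that

$$
\eta\langle G_t,O_t\rangle\le r_t^+q_{t+1}-r_tq_t. \tag{6}
$$

Tangency of $G_t$ gives $\langle G_t,O_t\rangle=\langle G_t,\widetilde O_t\rangle$, so we may assume $\widetilde O_t\ne0$. Define

$$
u=\widetilde O_t/\|\widetilde O_t\|,\qquad z(s)=w_t\cos s-u\sin s,\qquad q(s)=\max f+L-f(z(s)).
$$

Since $z''=-z$ is orthogonal to $G(z)$, we have $(f\circ z)''=\langle(G\circ z)',z'\rangle\le L$ almost everywhere. Therefore $q''+q\ge0$. For $0\le\vartheta\le\pi/2$ this gives

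$$
q(\vartheta)-q(0)\cos\vartheta-q'(0)\sin\vartheta=\int_0^\vartheta\sin(\vartheta-s)\,(q''+q)(s)\,ds\ge0.
$$

Take $\vartheta=\vartheta_t$, multiply by $r_t^+$, and use (5) and $q'(0)=\langle G_t,u\rangle$. This proves (6).

For MuonGS, (6) telescopes to the first inequality of the proposition. The second follows from $C_{2T}-C_T\le\eta T/r_T$. ∎

We will also need a weighted form, valid for both MuonGS and $\mathrm{GS}_a$. The right side of (6) equals $r_t(q_{t+1}-q_t)+(r_t^+-r_t)q_{t+1}$. For positive nondecreasing weights $\omega_t$, summation by parts gives $\sum_t\omega_t(q_{t+1}-q_t)\le\Delta\omega_{T-1}$. Hence

$$
\eta\sum_t\frac{\omega_t}{r_t}\langle G_t,O_t\rangle\le\Delta\,\omega_{T-1}+(L+\Delta)\sum_t\frac{\omega_t}{r_t}(r_t^+-r_t). \tag{7}
$$

### A.3 Proof of Theorem 3

On $[0,1]$ we have $P(s)\asymp s$ and $|P(s)-P'(0)s|\lesssim s^2$. Apply this to the singular values in (4), and put $\gamma=P'(0)/\varepsilon$. We obtain

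$$
\|O_t\|\lesssim\min\{1,\|V_t\|\},\qquad\langle V_t,O_t\rangle\gtrsim\frac{\|V_t\|^2}{\|V_t\|+\varepsilon},\qquad\|O_t-\gamma V_t\|\lesssim\|V_t\|^2. \tag{8}
$$

The last bound also uses $\|V/(\|V\|+\varepsilon)-V/\varepsilon\|\le\|V\|^2/\varepsilon^2$.

Bounded steps give $r_t-r_{t-j}\lesssim j$, so $r_t/r_{t-j}\lesssim1+j$. Since $0\le b_j\le2\beta^j$,

$$
r_t\|V_t\|\le B\sum_{j\le t}b_j\frac{r_t}{r_{t-j}}\lesssim1. \tag{9}
$$

*Part (i).* Let $\bar\beta=\max\{\beta,1/2\}$. For nonnegative sequences, write $x_t\prec y_t$ if $x_t\lesssim\sum_{j\le t}\bar\beta^jy_{t-j}$. By $r_t/r_{t-j}\lesssim1+j$ and Young's convolution inequality, this implies

$$
\sum_tr_t^{2i}x_t^2\lesssim\sum_tr_t^{2i}y_t^2\qquad(i=0,1).
$$

We establish the cycle

$$
\|\widetilde O_t\|\prec\|g_t\|\prec\|U_{t+1}\|\prec\|V_t\|\prec\|\widetilde O_t\|. \tag{10}
$$

The first relation follows from (8), and the second from $g_t=U_{t+1}-\beta U_t$. The third is trivial if $V_t=U_{t+1}$. In the Nesterov case $V_t=(1+\beta)U_{t+1}-\beta U_t$, so $\|U_{t+1}\|\le\|V_t\|+\frac12\|U_t\|$.

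The last relation says that the projection cannot erase the update for long. Since $g_{t-j}\perp W_{t-j}$ and $\|g_{t-j}\|\le B/r_0$,

$$
|\langle V_t,W_t\rangle|=\Bigl|\sum_{j\le t}b_j\langle g_{t-j},W_t-W_{t-j}\rangle\Bigr|\lesssim\sum_{i\ge1}\beta^i\|\widetilde O_{t-i}\|. \tag{11}
$$

By (8) and (9),

$$
\|V_t\|^2\lesssim\langle V_t,O_t\rangle=\langle V_t,\widetilde O_t\rangle+\langle V_t,w_t\rangle\langle w_t,O_t\rangle\lesssim\|V_t\|\bigl(\|\widetilde O_t\|+|\langle V_t,W_t\rangle|\bigr).
$$

Together with (11), this completes (10).

Now $r_{t+1}^4-r_t^4=(r_{t+1}^2+r_t^2)\eta^2\|\widetilde O_t\|^2\asymp r_t^2\|\widetilde O_t\|^2$. Summing and using (10) with $i=1$ gives

$$
r_T^4-r_0^4\asymp\sum_tr_t^2\|g_t\|^2=\sum_t\|\widehat G_t\|^2.
$$

In particular $r_{2T}\lesssim T^{1/4}$. Both $C_T$ and $C_{2T}-C_T$ are at least $\eta T/r_{2T}$, which proves (i). From (10) with $i=0$ we also obtain

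$$
\sum_t\bigl(\|g_t\|^2+\|V_t\|^2+\|\widetilde O_t\|^2\bigr)\lesssim r_T^2. \tag{12}
$$

*Part (ii).* Part (i) applies with $B=2L+\sigma$. Put $S_T=\sum_t\|G_t\|^2$ and $M_T=\sum_t\langle G_t,\xi_t\rangle$. Inequality (7) with $\omega_t=r_t^2$ gives

$$
\sum_t\langle r_tG_t,O_t\rangle\lesssim r_T^2.
$$

We make two replacements in this sum.

First, replace $O_t$ by $\gamma V_t=\gamma\sum_jb_jg_{t-j}$. By (8), (9) and (12), the error is at most a constant times

$$
\sum_t\|G_t\|\,r_t\|V_t\|^2\lesssim\sum_t\|G_t\|\|V_t\|\lesssim r_T\sqrt{S_T}.
$$

Second, in the term containing $g_{t-j}$, replace $r_tG_t$ by $r_{t-j}G_{t-j}$. For $s\le t$,

$$
\|r_tG_t-r_sG_s\|\le2L(r_t-r_s)+Lr_s\|w_t-w_s\|\le3L\|W_t-W_s\|.
$$

By Cauchy–Schwarz and (12), this error is at most a constant times

$$
\sum_jb_j\sum_{i=1}^j\sum_t\|g_{t-j}\|\|\widetilde O_{t-i}\|\lesssim r_T^2.
$$

Since $\sum_jb_j=1/(1-\beta)$ and $\sum_jjb_j<\infty$, the remaining sum is

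$$
\gamma\sum_{s<T}\langle G_s,\widehat G_s\rangle\sum_{j<T-s}b_j=\frac{\gamma}{1-\beta}(S_T+M_T)+O(1).
$$

Therefore $S_T+M_T\le c_1(r_T^2+r_T\sqrt{S_T})$ on every sample path, for a constant $c_1$. Part (i) gives $r_T^2\lesssim1+\sqrt{S_T}+\sqrt{N_T}$. Two applications of the arithmetic–geometric mean inequality yield

$$
S_T+M_T\le\tfrac12S_T+c_2\bigl(1+\sqrt{N_T}\bigr). \tag{13}
$$

If $\sigma=0$, then $M_T=0$. Otherwise, Hoeffding's lemma shows that $\exp(-\mu M_T-\mu^2\sigma^2S_T/2)$ is a supermartingale for every $\mu>0$. Take $\mu=1/(2\sigma^2)$. By Ville's maximal inequality, with probability at least $1-\zeta$,

$$
-M_T\le\tfrac14S_T+2\sigma^2\log(1/\zeta)\qquad\text{for all }T.
$$

On this event, (13) gives $S_T\lesssim(1+N_T)^{1/2}$, and part (i) then gives $r_T^4\lesssim1+N_T$. Conversely,

$$
N_T\le2\sum_t\|\widehat G_t\|^2+2S_T\lesssim r_T^4+(1+N_T)^{1/2}.
$$

Since $r_T\ge r_0$, this implies $1+N_T\lesssim r_T^4$. ∎

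### A.4 Proof of Corollary 4

Letting $\zeta\to0$ along a sequence shows that Theorem 3(ii) holds almost surely with finite random constants. Part (i) follows from $N_T\le\sigma^2T$.

In part (ii), $N_T\le\lambda^2S_T\lesssim(1+N_T)^{1/2}$. Hence $N_T$, $S_T$ and $r_T$ are bounded. The accumulation is therefore linear, and $\sum_{T/2\le t<T}\|G_t\|^2\to0$. This gives the remaining claims.

In part (iii), $r_t\to\infty$. We have $r_t/r_{t-j}-1\lesssim j(1+j)/r_t$. Also $\|\widetilde O_t\|\lesssim1/r_t$ by (8) and (9), so (11) gives $|\langle V_t,W_t\rangle|\lesssim1/r_t$. Combining these with (8),

$$
r_t\widetilde O_t=\gamma\sum_jb_j\widehat G_{t-j}+O(1/r_t).
$$

Since $r_{t+1}/r_t\to1$ and $S_T=o(T)$, it follows that

$$
r_T^4=2\eta^2\gamma^2\sum_t\Bigl\|\sum_jb_j\xi_{t-j}\Bigr\|^2+o(T).
$$

For $i\ne j$, the time average of $\langle\xi_{t-i},\xi_{t-j}\rangle$ tends to zero almost surely, by the strong law for bounded martingale differences. For $i=j$ it tends to $\bar\sigma^2$. Dominated convergence over $(i,j)$ gives the formula for $r_T^4$. Summing $\eta/r_t$ gives the formula for $C_T$. ∎

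### A.5 Proof of Theorem 5(i)

Put $\alpha=1-\beta$ and $h_t=G_t/r_t$. Define the $\mathcal F_t$-measurable weights

$$
\omega_0=r_0,\qquad\omega_t=\min\{r_t,(1+\alpha/2)\omega_{t-1}\}.
$$

They are nondecreasing and satisfy $\beta\omega_t\le(1-\alpha/2)\omega_{t-1}$.

Whenever $\omega_t<r_t$, the weight has just grown by the factor $1+\alpha/2$. Since $r_T\lesssim T^a$, this happens $O(\alpha^{-1}\log T)$ times. These steps contribute $O(\log T/(\alpha T))=O(T^{a-1})$ to the average of $\|G_t\|_*$. At all other steps $G_t=\omega_th_t$. It therefore suffices to bound the average of $\omega_t\|h_t\|_*$.

For MuonGS, $\sum_t(r_t^+-r_t)\le r_T$. For $\mathrm{GS}_a$, $r_t^+-r_t\le p\eta^2/(2r_t)$. In both cases (7) gives

$$
\frac1T\sum_t\omega_t\langle h_t,O_t\rangle\lesssim T^{a-1}+T^{-a}. \tag{14}
$$

*Without noise.* Here $h_t=U_{t+1}-\beta U_t$, so $\langle h_t,O_t\rangle\ge\|U_{t+1}\|_*-\beta\|U_t\|_*$. Thus

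$$
\sum_t\omega_t\langle h_t,O_t\rangle\ge\frac\alpha2\sum_t\omega_t\|U_{t+1}\|_*\ge\frac\alpha4\sum_t\omega_t\|h_t\|_*,
$$

and (14) proves the claim.

*With noise.* The tracking error $E_t=\alpha U_{t+1}-h_t$ satisfies

$$
\langle h_t,O_t\rangle\ge\|h_t\|_*-2\sqrt p\,\|E_t\|,\qquad E_t=\beta E_{t-1}-\beta(h_t-h_{t-1})+\alpha\xi_t/r_t.
$$

Split $E_t=E_t'+E_t''$, where $E_t'$ is driven by the gradient differences and $E_t''$ by the noise. The noise part obeys

$$
\mathbb E\|\omega_tE_t''\|^2\le(1-\alpha/2)^2\,\mathbb E\|\omega_{t-1}E_{t-1}''\|^2+\alpha^2\sigma^2,
$$

so $\mathbb E\|\omega_tE_t''\|\le\sigma\sqrt{2\alpha}$.

Let $d_t=\|w_{t+1}-w_t\|$. Since $\omega_t\le\min\{r_t,\frac32r_{t-1}\}$, for $t\ge1$ we have

$$
\omega_t\|h_t-h_{t-1}\|\le Ld_{t-1}+3L(1-r_{t-1}/r_t).
$$

Consequently,

$$
\sum_t\omega_t\|E_t'\|\le\frac2\alpha\sum_t\omega_t\|h_t-h_{t-1}\|\lesssim\frac1\alpha\Bigl(\log T+\sum_td_t\Bigr).
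$$

For $\mathrm{GS}_a$, $d_t\le\eta\sqrt p/r_t$, so $\sum_td_t\lesssim T^{1-a}$. Together with (14), this gives

$$
\frac1T\sum_t\mathbb E\bigl[\omega_t\|h_t\|_*\bigr]\lesssim T^{a-1}+T^{-a}/\alpha+\sqrt\alpha.
$$

For MuonGS, (5) gives $d_t^2=2(1-r_t/r_{t+1})\le2\log(r_{t+1}/r_t)$. Hence $\sum_td_t\lesssim\sqrt{T\log T}$, and the same bound holds with a factor $\sqrt{\log T}$. Substituting $\alpha=T^{-2a/3}$ finishes the proof. ∎

### A.6 Proof of Theorem 5(ii)

We give three examples, with gradients of order $T^{-a}$, $T^{a-1}$ and $T^{-a/3}$ at every step. The first two are noiseless, so they are also admissible when $\sigma>0$. MuonGS needs only the first and third.

All matrices are block diagonal, with unused entries equal to zero. The polar factor acts on each block separately, and on a single row it is normalization. Let $R\asymp T^a$ be a deterministic bound on $r_0,\dots,r_T$. The hypothesis $\eta\sqrt m\le r_0$ gives $\kappa_t\in[0,2]$ and $\vartheta_t\le\pi/4$ throughout.

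The first two examples fit a loss to a prescribed trajectory, in the spirit of Drori and Shamir (2020). They use the following extension theorem (Wells, 1973; Le Gruyer, 2009; see Azagra et al., 2018, Section 3). Suppose values $f(w)$ and vectors $G(w)$ on a subset of a Euclidean space satisfy

$$
\|G(v)-G(w)\|\le\Lambda\|v-w\|,\qquad|f(v)-f(w)-\langle G(w),v-w\rangle|\le\Lambda\|v-w\|^2 \tag{15}
$$

for all pairs $v,w$. Then they are the values and gradients of a function on the whole space whose gradient is $O(\Lambda)$-Lipschitz, with an absolute constant.

If the points lie on the unit sphere and the vectors are tangent with norm at most $\Lambda$, the extension has gradient $O(\Lambda)$ on the unit ball. Its restriction to the sphere is then $O(\Lambda)$-smooth and has the prescribed sphere gradients.

**Example 1: gradients of order $T^{-a}$.** Use two rows with disjoint columns, and place $W_0$ in one further column. At step $t$, let $g_t$ have the entry $\rho/r_t$ in a fresh coordinate of the first row, and $\delta2^t$ in a fresh coordinate of the second. These gradients are tangent, and the trajectory does not depend on $\rho,\delta>0$. For small $\delta$ we have $\rho\le\|G_t\|\le2\rho$.

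In the second row, the inherited momentum has norm at most $\delta2^t$. The fresh entry of $O_t$ in that row is therefore at least $1/\sqrt2$. So $w_{t+1}$ has an entry of magnitude at least $\eta/(2R)$ where all earlier iterates vanish.

The normalized iterates are thus $\eta/(2R)$-separated. With $f(w_t)=0$, condition (15) holds with $\Lambda=8\rho R/\eta$. Taking $\rho$ to be a small multiple of $L\eta/R$ gives an $L$-smooth loss.

**Example 2: gradients of order $T^{a-1}$ for $\mathrm{GS}_a$.** The first row $x_t\in\mathbb R^2$ is driven around a circle. The second row $y_t\in\mathbb R^{T+2}$ copies this motion along a path that never returns.

Let $\hat x_t=x_t/\|x_t\|$, and let $\hat x_t^\perp$ be its counterclockwise rotation by $\pi/2$. The first row of $G_t$ is $-\rho\hat x_t^\perp$, and $u_t$ denotes the first row of $U_t$. For linear isometries $Q_t:\mathbb R^2\to\mathbb R^{T+2}$, we maintain $y_t=Q_tx_t$ and make the second row of $U_{t+1}$ equal to $\delta Q_tu_{t+1}$. By (5), $y_{t+1}=Q_tx_{t+1}$, so $Q_{t+1}$ may be any isometry that agrees with $Q_t$ on $x_{t+1}$.

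This requires the second row of $g_t$ to be $\delta(Q_tu_{t+1}-\beta_tQ_{t-1}u_t)$. Its inner product with $y_t$ is $\delta\langle u_{t+1}-\beta_tu_t,x_t\rangle=0$, so the gradient is tangent. The trajectory again does not depend on $\rho,\delta>0$.

By induction, $\det(x_t,-u_{t+1})>0$. Indeed, $\kappa_t\ge0$ gives $\det(x_{t+1},-u_{t+1})\ge0$, and the next gradient adds a positive amount. Thus $x_t$ turns counterclockwise at every step. Both rows have equal norms and turn by the same angle, so that angle is $\vartheta_t\in(0,\pi/4]$. Let $\varphi_t=\sum_{s<t}\vartheta_s$. Then $\varphi_T\le\sum_t\eta\sqrt p/r_t\lesssim T^{1-a}$.

Keep $Q_t$ fixed until the angle travelled since its last change reaches $\pi/8$. At that time, change it so that $\hat x_t^\perp$ maps to a fresh basis vector. The changes cut any angular interval $[\varphi_s,\varphi_t]$ into pieces of length at most $3\pi/8$. Because each new direction is fresh, the cosine of $\angle(y_s,y_t)$ is the product of the cosines of these pieces. With $D=|\varphi_t-\varphi_s|$, some piece has length at least $\min\{D/2,\pi/8\}$. Hence

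$$
\|w_t-w_s\|\gtrsim\min\{D,1\}.
$$

Set $f(w_t)=-\rho\varphi_t/\sqrt2$. If the terms proportional to $\delta$ are omitted, the two left sides of (15) are bounded by

$$
2\rho\min\{D,1\}\qquad\text{and}\qquad\rho\,(D-\sin D)\le\rho(1+\varphi_T)\min\{D^2,1\}.
$$

There are finitely many points and they are distinct. So for small $\delta$, (15) holds with $\Lambda\asymp\rho(1+\varphi_T)$. Take $\rho$ to be a small multiple of $L/(1+\varphi_T)$.

**Example 3: gradients of order $T^{-a/3}$ when $\sigma>0$.** Use a $4\times4$ block $X_t$ and two rows $x_t,y_t\in\mathbb R^2$. Start from $X_0=0$ and $\|x_0\|=\|y_0\|$. Noise in the block will hide the gradient from the polar factor. The row $x_t$ makes that gradient rotate, and $y_t$ keeps the norm growing.

*A gradient that the polar factor ignores.* We use standard Clifford matrices. Let

$$
H=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
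$$

The orthogonal matrices $K_1=E\otimes I$, $K_2=Z\otimes E$, $J_1=H\otimes I$ and $J_2=Z\otimes Z$ anticommute pairwise. The first two are skew-symmetric and the last two are symmetric. Put

$$
\mathcal A=\operatorname{span}\{I,K_1,K_2\},\qquad\mathcal J=\operatorname{span}\{J_1,J_2\}.
$$

These spaces are orthogonal to each other, and each consists of multiples of orthogonal matrices. Moreover, $A^\top v$ is symmetric for $A\in\mathcal A$ and $v\in\mathcal J$. If $\|v\|<\|A\|$, then $A^\top(A+v)$ is symmetric positive definite, so

$$
\operatorname{polar}(A+v)=2A/\|A\|\in\mathcal A. \tag{16}
$$

*The loss.* Set

$$
\theta=\frac{\eta}{6R},\qquad\nu=\lfloor\theta^{-1/3}\rfloor,\qquad\tau=\Bigl\lceil\frac1{\nu\theta}\Bigr\rceil\asymp\nu^2,\qquad\rho=\frac c\nu,
$$

where $c>0$ is a small constant. Then $\rho\asymp T^{-a/3}$. Let $J(\varphi)=(J_1\cos\varphi+J_2\sin\varphi)/2$, and let $\Pi$ be the orthogonal projection onto $\mathcal J$. Writing $x(w)$ for the $x$-row of $w$, define

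$$
f(w)=\rho\,\chi_1(\|x(w)\|)\,\chi_2(\nu\|\Pi w\|)\,\bigl\langle J(\nu\arg x(w)),\Pi w\bigr\rangle.
$$

Here $\chi_1$ and $\chi_2$ are fixed smooth cutoffs. The first is $0$ on $[0,1/8]$ and $1$ on $[1/5,\infty)$. The second is $1$ near zero and $0$ on $[1,\infty)$.

On the support, $\|\Pi w\|\le1/\nu$. The first and second derivatives of this formula are therefore $O(\rho\nu)=O(c)$, and $f$ is $L$-smooth for small $c$. We will maintain $X_t\in\mathcal A$ and $\|x_t\|\ge r_t/4$. At such points,

$$
G_t=\rho J(\nu\arg x_t),\qquad\|G_t\|=\rho.
$$

*Noise in the block.* Write the block of $U_{t+1}$ as $A_t+v_t$, with $A_t\in\mathcal A$ and $v_t\in\mathcal J$. Since $\dim\mathcal A=3$, some unit matrix in $\mathcal A$ is orthogonal to both $X_t$ and $A_{t-1}$. Use this matrix times $\pm\sigma/2$, with a fair sign, as the block of $\xi_t$.

Call $t$ a *reset* if $t=0$ or $\beta_t=0$, and let $s_0$ be the last reset up to time $t$. Define $z_s=\beta_{s+1}\cdots\beta_t/r_s$ for $s_0\le s\le t$. Then

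$$
\|A_t\|=\frac\sigma2\|z\|_2,\qquad v_t=\sum_{s=s_0}^tz_sG_s. \tag{17}
$$

*Steering the rows.* At a reset, give each row a momentum of size $\delta$ perpendicular to that row. Suppose inductively that the momentum of a row is nonzero and has nonpositive inner product with the row. By (5), it has strictly negative inner product with the updated row. If the next step is not a reset, an increment perpendicular to the row can therefore make the negative momentum form any angle $\psi\in[0,\pi/4]$ with it. This also continues the induction.

For $y_t$ choose $\psi=\pi/4$. Then $\|\widetilde O_t\|^2\ge1/2$ at every step, so $r_t\asymp(1+t)^a$ holds for MuonGS as well.

The row $x_t$ turns by the angle

$$
\arctan\frac{\eta\sin\psi}{\kappa_t\|x_t\|+\eta\cos\psi}.
$$

This is continuous in $\psi$, including the dependence through $\kappa_t$. It vanishes at $\psi=0$ and is at least $\arctan(\eta/(4R))\ge\theta$ at $\psi=\pi/4$. Choose $\psi$ so that $x_t$ turns counterclockwise by exactly $\theta$.

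Before rescaling, the new $x$-row has norm at least $\kappa_t\|x_t\|+\eta/\sqrt2$, while $r_t^+\le\kappa_tr_t+\sqrt6\,\eta$. This preserves $\|x_t\|\ge r_t/4$. At a reset, every block moves perpendicularly to itself. The squared norms of the $x$-row and of the matrix then increase by $\eta^2$ and $6\eta^2$, which preserves the same inequality.

Let $D_t$ be the combined momentum increment needed in the two rows. Conditionally on the sign drawn in the block, supply $D_t$ with probability $1-\pi_0$, and $-(1-\pi_0)D_t/\pi_0$ with probability $\pi_0=1/(100T)$. If the second outcome ever occurs, switch off all later noise.

This noise is tangent and has conditional mean zero. The increments are proportional to $\delta$, and there are finitely many sign histories. Hence $\|\xi_t\|\le\sigma$ for small $\delta$. With probability at least $0.99$, the steering succeeds at all $T$ steps.

*The gradient stays hidden.* Assume the stated properties hold up to time $t$. By (16) and (17), they continue for one more step, for small $c$, once we show

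$$
\|v_t\|\lesssim\rho\sqrt\tau\,\|z\|_2\asymp c\,\|z\|_2. \tag{18}
$$

The terms with $s=s_0$, $s<\tau$ or $s>t-\tau$ contribute at most $\rho\sqrt{2\tau+1}\,\|z\|_2$, by Cauchy–Schwarz. Split the other indices into the nonempty sets

$$
I_k=[k,2k)\cap(s_0,t-\tau],\qquad k=\tau,2\tau,4\tau,\dots,
$$

and let $s_k$ be the largest index in $I_k$.

After the reset, $G_s$ rotates by $\nu\theta\le1$ per step. Its sums over intervals therefore have norm $O(\rho\tau)$. On $I_k$, the weight $z_s$ is the product of a nondecreasing sequence and the nonincreasing sequence $1/r_s$, and the latter varies by a bounded factor. The total variation of $z$ on $I_k$ is thus $O(z_{s_k})$. Summation by parts gives

$$
\Bigl\|\sum_{s\in I_k}z_sG_s\Bigr\|\lesssim\rho\tau z_{s_k}.
$$

Let $\ell_k=\min\{k,t-s_k\}\ge\tau$. The $\ell_k$ weights following $s_k$ are all $\gtrsim z_{s_k}$, so $z_{s_k}\lesssim\|z\|_2/\sqrt{\ell_k}$. We have $\ell_k=k$ unless $t/3<k\le t$, which happens for at most two values of $k$. Hence $\sum_k\ell_k^{-1/2}\lesssim\tau^{-1/2}$, and (18) follows.

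On the event that the steering succeeds, $\|G_t\|=\rho\asymp T^{-a/3}$ for every $t<T$. This example uses six rows and eight columns. Together, the three examples prove Theorem 5(ii). ∎
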